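\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Improving the equivariant estimator of a ratio of variance components: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns estimation of the ratio of variance components in a balanced one-way random effects model under a strictly convex, scale-invariant loss. Mondal and Patra gave conditions under which a monotone shrinkage estimator improves on the best equivariant estimator. We give a short proof of their theorem. The risk difference is integrated over the values of the shrinkage function, and the sign of the integrand is found by conditioning on the grand mean. The proof uses no Poisson mixture, no derivative of the shrinkage function and no monotone ratio of distribution functions. It covers shrinkage functions with jumps, and it shows that every nontrivial estimator in the class has strictly smaller risk when the mean is nonzero. Their Stein-type theorem follows from the same elementary inequality.

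\medskip
\noindent\textbf{Keywords:} Variance ratio; Best equivariant estimator; Convex loss; Brewster--Zidek estimator; Single crossing.
\end{abstract}

\section{Introduction}

When equally many measurements are taken on each of several randomly chosen units, one often wants to compare the variation among the units with the measurement error. The usual model for such data is
\begin{equation}
y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,n_1;\ j=1,\dots,n_2,
\end{equation}
with independent $a_i\sim N(0,\sigma_1^2)$ and $e_{ij}\sim N(0,\sigma_2^2)$. We take $n_1,n_2\ge2$, and $\mu\in\mathbb R$, $\sigma_1^2\ge0$, $\sigma_2^2>0$ are unknown. The comparison is made through the parameter $\lambda=1+n_2\sigma_1^2/\sigma_2^2$.

Several authors have improved on the standard estimators of this ratio. Loh \cite{loh} showed that the likelihood-based estimators are inadmissible. Das, Meneghini and Giri \cite{dmg} and Das \cite{das} obtained further improvements under squared error loss. Mondal and Patra \cite{mp} treated a general strictly convex loss. Their main result, Theorem 3.1 of \cite{mp}, describes a class of estimators that improve on the best equivariant estimator (BEE). Their Theorem 2.1 gives an improvement by truncation.

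The methods come from estimation of a normal variance. Stein \cite{stein} introduced truncation. Brown \cite{brown} and Brewster and Zidek \cite{bz} shrank the estimator on events where the standardized mean is small. Kubokawa \cite{k1} unified these constructions by his integral expression of risk difference (IERD), and applied it to ratios in \cite{k2}. Bobotas, Iliopoulos and Kourouklis \cite{bik} reduced ratio problems to problems with one scale parameter. Kourouklis \cite{kour} recently extended the IERD argument to scale mixtures. The proofs in \cite{k1,kour,mp} differentiate the shrinkage function, transform a multiple integral, and then use the monotonicity of a ratio of noncentral to central distribution functions.

Our aim is to prove the theorem of Mondal and Patra without these three steps. As in \cite{mp}, an estimate $\delta$ incurs the loss $L(\delta/\lambda)$, where $L\ge0$ is differentiable on $(0,\infty)$. Put $p_1=n_1-1$ and $p_2=n_1(n_2-1)$. We assume the following.
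\begin{itemize}
\item[(A1)] $L$ is strictly convex and vanishes at $1$.
\item[(A2)] For every $c>0$, both $L(cR)$ and $RL'(cR)$ are integrable when $R$ is a ratio $\chi^2_p/\chi^2_{p_2}$ of independent variables with $p\in\{p_1,p_1+1\}$.
\end{itemize}
Condition (A2) spells out the part of the general finiteness assumption of \cite{mp} that we use.

We next standardize the data. Let
\[
S_1=n_2\sum_i(\bar y_i-\bar y)^2,\qquad S_2=\sum_{i,j}(y_{ij}-\bar y_i)^2,\qquad T=n_1n_2\bar y^2 .
\]
By the usual analysis of variance decomposition, the variables
\[
X=\frac{S_1}{\lambda\sigma_2^2}\sim\chi^2_{p_1},\qquad
Y=\frac{S_2}{\sigma_2^2}\sim\chi^2_{p_2},\qquad
Z=\sqrt{\frac{T}{\lambda\sigma_2^2}}\sim|N(\theta,1)|
\]
are independent, where $\theta=|\mu|\sqrt{n_1n_2/(\lambda\sigma_2^2)}$. Only the law of $Z$ depends on the parameters. We write $E_\theta$ for expectation and omit the subscript when it does not matter. The density of $Z$ is $(2\pi)^{-1/2}\{e^{-(z-\theta)^2/2}+e^{-(z+\theta)^2/2}\}$, so
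\begin{equation}\label{lr}
E_\theta[\,\cdot\,]=E_0[\,\cdot\;\ell(Z)],\qquad \ell(z)=e^{-\theta^2/2}\cosh(\theta z).
\end{equation}
On $[0,\infty)$ the function $\ell$ is constant if $\mu=0$ and strictly increasing otherwise.

Put $V=X/Y$. The estimator $cS_1/S_2$ has loss $L(cV)$. The BEE is the best such multiple, namely $\delta_0=c_0S_1/S_2$ with
\begin{equation}\label{bee}
E[VL'(c_0V)]=0 .
\end{equation}
The denominator $Y$ will be averaged out by means of
\begin{equation}
g(x)=E\big[Y^{-1}L'(x/Y)\big],\qquad x>0 .
\end{equation}
This is finite for almost all $x$ by (A2), and hence for all $x$ because $L'$ is monotone. Like $L'$, the function $g$ is strictly increasing.

Say that a function $H$ on $(0,\infty)$ \emph{crosses upward} if $H(r)\ge0$ implies $H(r')>0$ for all $r'>r$. We need one inequality.

\begin{lemma}\label{cross}
Let $R>0$ be a continuous random variable. Suppose that $H$ crosses upward and that $H(R)$ is integrable with $EH(R)\ge0$. Then $E[m(R)H(R)]\ge0$ for every positive nondecreasing function $m$ on $[0,\infty)$. The inequality is strict if $m$ is strictly increasing.
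\end{lemma}
\noindent\textbf{Proof.} Since $EH(R)\ge0$, the number $r_0=\inf\{r:H(r)\ge0\}$ is finite. The function $H$ is negative before $r_0$ and positive after it. Hence $m(R)H(R)\ge m(r_0)H(R)$ almost surely, with strict inequality if $m$ is strictly increasing. Take expectations. \hfill$\square$

\begin{example}\label{ex1}\rm
Equation (\ref{bee}) gives the following constants, as in \cite{mp}.
\begin{itemize}
\item[(i)] For $L_1(t)=(t-1)^2$ and $p_2>4$, $c_0=(p_2-4)/(p_1+2)$.
\item[(ii)] For $L_2(t)=t-\ln t-1$ and $p_2>2$, $c_0=(p_2-2)/p_1$.
\item[(iii)] For $L_3(t)=t+1/t-2$ and $p_1,p_2>2$, $c_0=\sqrt{p_2(p_2-2)/\{p_1(p_1-2)\}}$.
\end{itemize}
\end{example}

\begin{remark}\rm
Lemma \ref{cross} is the classical single-crossing inequality; see Karlin and Rubin \cite{kr} and Lemma 2.1 of \cite{k1}. Maruyama and Takemura \cite{mt} make a related use of the noncentral likelihood ratio to reduce a comparison with the James--Stein estimator to the origin.
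\end{remark}

Section \ref{s2} treats the truncated estimators. Section \ref{s3} proves the main theorem, and that proof does not depend on Section \ref{s2}. The two theorems are numbered as in \cite{mp}.

\section{Improved estimation of $\lambda$ by truncation}\label{s2}

In this section we study the estimators
\[
\delta_{\varphi_1}=\varphi_1(W)\frac{S_1}{S_2},\qquad W=\frac{S_1}{S_1+T}=\frac XQ,\qquad Q=X+Z^2,
\]
where $\varphi_1$ is measurable. When $\mu=0$, the variables $W$, $Q$, $Y$ are independent and $Q\sim\chi^2_{p_1+1}$. Let $\alpha_1$ solve
\begin{equation}\label{alpha}
E_0\big[(Q/Y)L'(\alpha_1Q/Y)\big]=0,\qquad\text{that is,}\qquad E_0[Qg(\alpha_1Q)]=0 .
\end{equation}

\begin{theorem}\label{tstein}
Let $\alpha\ge\alpha_1$ and $\varphi_{01}(w)=\min\{\varphi_1(w),\alpha/w\}$. At every parameter value, the risk of $\delta_{\varphi_{01}}$ is at most that of $\delta_{\varphi_1}$. It is strictly smaller if $P(\varphi_1(W)>\alpha/W)>0$ and $\delta_{\varphi_1}$ has finite risk.
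\end{theorem}
\noindent\textbf{Proof.} We have $V=WQ/Y$ and $Z=\sqrt{(1-W)Q}$. By (\ref{lr}), the risk of $\delta_{\varphi_1}$ is $E_0[r_W(W\varphi_1(W))]$, where
\[
r_w(a)=E_0\big[m_w(Q)L(aQ/Y)\big],\qquad m_w(q)=\ell\big(\sqrt{(1-w)q}\,\big).
\]
Truncation replaces each argument $a>\alpha$ of $r_w$ by $\alpha$. For such $a$, take the tangent line inequality for $L$ at $\alpha Q/Y$ and average it over $Y$ and then over $Q$. This gives
\[
r_w(a)\ge r_w(\alpha)+(a-\alpha)\,E_0\big[m_w(Q)\,Qg(\alpha Q)\big],
\]
with strict inequality when $r_w(a)<\infty$. The function $q\mapsto qg(\alpha q)$ crosses upward, and $E_0[Qg(\alpha Q)]\ge0$ by (\ref{alpha}). So the last term is nonnegative by Lemma \ref{cross}. Averaging over $W$ proves both assertions. \hfill$\square$

\begin{corollary}
If $\alpha_1<c_0$, then $\min\{c_0,\alpha_1/W\}S_1/S_2$ has strictly smaller risk than $\delta_0$ at every parameter value.
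\end{corollary}

\begin{example}\label{ex2}\rm
Equation (\ref{alpha}) is (\ref{bee}) with $p_1+1$ in place of $p_1$. Thus, for $L_1$, $L_2$ and $L_3$ respectively,
\[
\alpha_1=\frac{p_2-4}{p_1+3},\qquad \alpha_1=\frac{p_2-2}{p_1+1},\qquad \alpha_1=\sqrt{\frac{p_2(p_2-2)}{p_1^2-1}} .
\]
Each is smaller than the corresponding $c_0$.
\end{example}

\begin{remark}\rm
In \cite{mp} the constant is defined by $EL'(\alpha_1B)=0$, where $B$ has a beta law with parameters $(p_1+3)/2$ and $(p_2-2)/2$. The examples there correspond to the beta law of the second kind. Its density at $b$ is proportional to $b$ times the density of $Q/Y$ under $\mu=0$, so this definition agrees with (\ref{alpha}). Reading the law as one of the first kind replaces $B$ by the smaller variable $B/(1+B)$ and gives a larger root. Theorem \ref{tstein} therefore covers both readings.
\end{remark}

\section{Smooth and monotone improved estimators}\label{s3}

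We now turn to the estimators
\[
\delta_{\varphi_2}=\varphi_2(U)\frac{S_1}{S_2},\qquad U=\sqrt{\frac{T}{S_1}}=\frac{Z}{\sqrt X},
\]
where $\varphi_2$ is a positive function on $(0,\infty)$. Let $f_0$ be the joint density of $(V,U)$ when $\mu=0$, and put $F_0(v,u)=\int_0^uf_0(v,s)\,ds$. This notation serves only to state the hypothesis in the form given in \cite{mp}. We write $E[\,\cdot\,;A]$ for the integral over an event $A$.

\begin{theorem}\label{tmain}
Assume that
\begin{itemize}
\item[(i)] $\varphi_2$ is nondecreasing and $\varphi_2(u)\to c_0$ as $u\to\infty$;
\item[(ii)] for every $u>0$,
\[
\int_0^\infty L'(\varphi_2(u)v)\,vF_0(v,u)\,dv=E_0\big[VL'(\varphi_2(u)V);\,U\le u\big]\ge0 .
\]
\end{itemize}
Then, at every parameter value, the risk of $\delta_{\varphi_2}$ is at most that of $\delta_0$. It is strictly smaller whenever $\mu\ne0$, unless $\varphi_2\equiv c_0$.
\end{theorem}
\noindent\textbf{Proof.} Since $L(c_0V)-L(\varphi_2(U)V)=\int_{\varphi_2(U)}^{c_0}VL'(cV)\,dc$, the risk of $\delta_0$ minus that of $\delta_{\varphi_2}$ is
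\begin{equation}\label{layer}
RD=\int_0^{c_0}E_\theta\big[VL'(cV);\,\varphi_2(U)<c\big]\,dc .
\end{equation}
The interchange is valid because $VL'(cV)$ is bounded above by the integrable variable $V|L'(c_0V)|$.

Only levels $c$ with $\inf\varphi_2<c<c_0$ contribute. Fix one, and let $u=\sup\{s:\varphi_2(s)<c\}$. By (i), $0<u<\infty$, and the event in (\ref{layer}) is almost surely $\{U\le u\}=\{X\ge Z^2/u^2\}$. Conditioning on $Z$ and using (\ref{lr}), we find that the integrand in (\ref{layer}) equals
\[
E_0[\ell(Z)H(Z)],\qquad\text{where}\quad H(z)=E\big[Xg(cX);\,X\ge z^2/u^2\big].
\]
The function $H$ is bounded, by (A2). We check the two hypotheses of Lemma \ref{cross}.

First, $E_0H(Z)\ge0$. For $s<u$ we have $c>\varphi_2(s)$, so (ii) and the monotonicity of $L'$ give $E_0[VL'(cV);U\le s]\ge0$. Let $s\uparrow u$.

Second, $H$ crosses upward. Suppose $H(z)\ge0$ and $z'>z$, and put $x'=z'^2/u^2$. If $g(cx')\ge0$, then $Xg(cX)$ is positive on $\{X>x'\}$, so $H(z')>0$. If $g(cx')<0$, then passing from $z$ to $z'$ discards only negative values of $Xg(cX)$, so $H(z')>H(z)\ge0$.

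By Lemma \ref{cross}, the integrand in (\ref{layer}) is nonnegative on $(\inf\varphi_2,c_0)$, and it is positive there if $\mu\ne0$. This interval is nonempty unless $\varphi_2\equiv c_0$. \hfill$\square$

\medskip
For the losses of Example \ref{ex1}, condition (ii) is an explicit lower bound. Put
\[
J_k(u)=\int_0^u(1+s^2)^{-\frac{p_1+1}{2}-k}\,ds .
\]

\begin{corollary}\label{cor}
With $\alpha_1$ as in Example \ref{ex2}, define
\[
\varphi^*=\alpha_1\frac{J_1}{J_2}\ \text{ for }L_1,\qquad
\varphi^*=\alpha_1\frac{J_0}{J_1}\ \text{ for }L_2,\qquad
\varphi^*=\alpha_1\sqrt{\frac{J_{-1}}{J_1}}\ \text{ for }L_3 .
\]
The conclusions of Theorem \ref{tmain} hold for every $\varphi_2\ge\varphi^*$ that satisfies (i), and in particular for $\varphi^*$ itself.
\end{corollary}
\noindent\textbf{Proof.} When $\mu=0$, the variable $U$ is independent of $Q/Y$ and has density $C(1+s^2)^{-(p_1+1)/2}$ for a constant $C$. Since $V=(Q/Y)/(1+U^2)$,
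\[
M_k(u):=E_0[V^k;U\le u]=C\,E_0[(Q/Y)^k]\,J_k(u).
\]
For the three losses, (ii) says that $\varphi_2$ is at least $M_1/M_2$, $M_0/M_1$ and $\sqrt{M_{-1}/M_1}$ respectively. These are the stated functions $\varphi^*$, and by (\ref{bee}) they tend to $c_0$ as $u\to\infty$. For $k<l$, the ratio $J_k(u)/J_l(u)$ is the average of the increasing function $(1+s^2)^{l-k}$ over $[0,u]$ with a fixed positive weight. Hence $\varphi^*$ is continuous and strictly increasing. \hfill$\square$

\begin{remark}\rm
The functions $\varphi^*$ give the Brewster--Zidek type estimators. For them $\varphi^*(u)=c$ at each level $c$ in the proof of Theorem \ref{tmain}, and (ii) is an equality. So (\ref{layer}) vanishes at $\mu=0$, and the word ``smaller'' in Theorem 3.1 of \cite{mp} cannot be read strictly at that point. Corollary \ref{cor} corresponds to Corollaries 3.2--3.4 of \cite{mp}; the last of these has $J_0$ where the calculation gives $J_{-1}$.
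\end{remark}

\begin{remark}\rm
For absolutely continuous $\varphi_2$, the weak inequality in Theorem \ref{tmain} is in substance Theorem 2.2 of Kubokawa \cite{k1} for the averaged loss $x\mapsto EL(x/Y)$. Formula (\ref{layer}) is then his integral with $c=\varphi_2(u)$ as the variable, and the events $\{U\le u\}$ are those of \cite{brown,bz}. The simplification has two sources.
\begin{itemize}
\item[(a)] Integrating in $c$ produces these events at once. This removes the differentiation of $t\mapsto\varphi_2(tU)$, the smoothness that it requires, and the substitutions in the resulting triple integral.
\item[(b)] The earlier proofs integrate $Z$ out first. They must then know that a ratio of distribution functions is monotone. This is condition (B1) of \cite{kour}, deduced from the likelihood ratio ordering of noncentral chi-square laws. In \cite{mp} such a ratio must be monotone in $v$ for each term of a Poisson mixture. Integrating $Z$ out last leaves only the sign of a tail integral and the fact that $\cosh$ increases.
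\end{itemize}
\end{remark}

\section{Conclusion}

We have proved both domination theorems of Mondal and Patra for their full class of losses, using one single-crossing inequality. In the main theorem, each level of the shrinkage function contributes a nonnegative amount to the risk difference. Hypothesis (ii) gives this at $\mu=0$, and conditioning on the grand mean carries it to all other parameter values. The shrinkage function need not be continuous, and every estimator in the class other than the BEE has strictly smaller risk when $\mu\ne0$.

\end{document}
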